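\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert_2}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}

\begin{document}
\begin{frontmatter}

\title{Gaussian Dilation: A Short Proof of the Differential Privacy of FedRP Using Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the federated learning method FedRP, a client releases only the product of its parameter vector with a hidden Gaussian matrix. Najafi, Tavassolipour and Narimani proved that this release is $(\varepsilon,\delta)$-differentially private. Their proof analyzes the privacy loss in two directions and quotes the Laurent--Massart tail bound. We prove the same theorem from one instance of Jensen's inequality, which compares the Gaussian measure of a set with that of its dilates. One dilation factor bounds the mean squared radius of an output event, and a second turns this bound into privacy. The proof quotes no tail bound or privacy criterion and treats both directions at once. It also gives a smaller $\varepsilon$, and the same inequality proves the projection alignment theorem of FedRP with its original constant.
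\end{abstract}

\end{frontmatter}

\section{Introduction}

Federated learning lets several clients train a common model while their records stay in place. The messages they send are nevertheless large, and they can reveal those records. Random projection is attractive because one operation both shortens and randomizes a message.

FedRP \citep{fedrp} is built on this operation. A client with parameters $\w\in\mathbb{R}^n$ sends $A\w\in\mathbb{R}^m$, where the Gaussian matrix $A$ is unknown to the server. The main theorem of that work (its Theorem~3.2) gives an explicit differential privacy (DP) guarantee for one such release. A companion result (its Theorem~3.1) shows that two models with close projections are, with high probability, close themselves.

The original privacy proof bounds the likelihood ratio at individual outputs, and must then show that the outputs where this bound fails are rare. We instead average over the event being tested. The event then enters through a single number, its mean squared radius, and there are no exceptional outputs to remove. Our contributions are the following:

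\begin{enumerate}
\item We give a short, self-contained proof of the FedRP privacy theorem for its whole range of parameters.
\item We derive the alignment theorem from the same lemma, so neither theorem depends on an external concentration result.
\item We read off two improvements from the proof: the sum in the definition of DP can be replaced by a maximum, and $\varepsilon$ can be reduced.
\end{enumerate}

\section{Related Work}

That a Gaussian projection is private by itself was discovered by \citet{blocki}. They bound the density ratio everywhere in one direction and use a Gaussian tail bound in the other. The closest work to ours, \citet{fedrp}, follows this plan with the chi-squared bound of \citet[Lemma~1]{lm}. It contains the only earlier proof we know of the theorem with its stated constant.

Finer analyses exist for sketches of data matrices. \citet{ndis} express the optimal $\delta$ for any pair of Gaussians through generalized chi-squared distributions, which they estimate by Chernoff bounds. \citet{lev} compute R\'enyi divergences of a noisy sketch and apply a conversion theorem. These works address more general mechanisms than we do. A leading term of order $\sqrt m$ in $\varepsilon$, as in Section~\ref{sec:sharper}, is already known in that setting \citep{blocki,lev}.

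Our ingredients are classical. The Jensen step is a case of the log-sum inequality \citep{cover}, and its analogue for translations is the usual way to bound the Gaussian measure of a shifted symmetric set from below. Obtaining concentration by conditioning on a set goes back to \citet{csiszar} and \citet{marton}, and the exponent that results is the familiar Chernoff exponent. The form of DP with a maximum appears in the proof of Proposition~3 of \citet{mironov}. What we add is the observation that, for FedRP, the concentration estimate and the comparison of neighbors are the same inequality at two values of its parameter.

\section{Methodology}

We first reduce the mechanism to a standard Gaussian vector and then state the two theorems. The proofs are in the appendices.

\subsection{FedRP Releases as Gaussian Dilations}

Throughout, $A\in\mathbb{R}^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries, $\gamma$ is the standard Gaussian measure on $\mathbb{R}^m$, and $G\sim\gamma$. For fixed $\w$, the coordinates of $A\w$ are independent centered Gaussians of variance $\norm{\w}^2/m$, so
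\begin{equation}\label{eq:law}
A\w\ \overset{d}{=}\ \frac{\norm{\w}}{\sqrt m}\,G .
\end{equation}
An event about $A\w$ is thus an event $\{G\in S\}$. Passing from one nonzero $\w$ to another replaces $S$ by a dilate $tS=\{t\x:\x\in S\}$. Both theorems follow from a lower bound on $\gamma(tS)$, given in Lemma~\ref{lem:dil}.

\subsection{Projection Alignment}

\begin{theorem}[Alignment; \citealp{fedrp}]\label{thm:align}
Fix $\w_i,\w_j\in\mathbb{R}^n$, $\eta\in(0,1)$ and $\tau>0$. Outside an event of probability at most $e^{-m\eta^2/4}$,
\[
\norm{A\w_i-A\w_j}\le\tau
\quad\text{implies}\quad
\norm{\w_i-\w_j}\le\frac{\tau}{\sqrt{1-\eta}} .
\]
\end{theorem}

The proof, in \ref{app:align}, applies the lemma to a ball.

\subsection{Privacy Analysis}

\textbf{Definition 1:} \textit{(Differential Privacy) Call two datasets neighbors if they differ in one record. A mechanism $\mathcal M$ acting on trained parameters is $(\varepsilon,\delta)$-DP if
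\[
\Pr[\mathcal M(\w)\in O]\le e^{\varepsilon}\Pr[\mathcal M(\w')\in O]+\delta
\]
for every Borel set $O$ and every ordered pair $\w,\w'$ trained on neighbors.}

\begin{theorem}[Privacy; \citealp{fedrp}]\label{thm:dp}
Assume that $\norm{\w-\w'}\le\Delta$ and $\norm{\w},\norm{\w'}\ge\sigma_{\min}>0$ whenever $\w,\w'$ are trained on neighbors. Given $\delta\in(0,1)$, put
\[
\alpha=\frac{\Delta}{\sigma_{\min}},\qquad
\lambda=\ln\frac1\delta,\qquad
T_\delta=m+2\lambda+2\sqrt{\lambda(m+\lambda)} .
\]
Then $\mathcal M(\w)=A\w$, with $A$ freshly drawn and not released, is $(\varepsilon,\delta)$-DP with
\[
\varepsilon=\alpha\Bigl(1+\frac\alpha2\Bigr)T_\delta .
\]
\end{theorem}

In \ref{app:dp} we prove the stronger inequality
\begin{equation}\label{eq:max}
\Pr[A\w\in O]\le\max\bigl\{e^{\varepsilon}\Pr[A\w'\in O],\ \delta\bigr\}.
\end{equation}
The idea is as follows. A set of measure greater than $\delta$ has mean squared radius at most $T_\delta$, since otherwise one of its dilates would have measure greater than $1$. A set with such a mean squared radius keeps at least a fraction $e^{-\varepsilon}$ of its measure under the dilation that corresponds to a neighbor.

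\section{Comparison with the Original Analysis}

\subsection{Proof Structure}

Table~\ref{tab:steps} lists what each proof of Theorem~\ref{thm:dp} uses beyond \eqref{eq:law} and the triangle inequality. The concentration of $\norm{G}^2$ is still needed, but here it is obtained by substituting one value into an inequality that the comparison of neighbors requires anyway.

\begin{table}[ht]
\centering\small
\caption{Steps in the two proofs of Theorem~\ref{thm:dp}.}\label{tab:steps}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Step} & \textbf{Original proof} & \textbf{This proof}\\
\midrule
Comparing neighbors & two likelihood-ratio bounds & inequality \eqref{eq:dil}\\
Concentration & Laurent--Massart (quoted) & \eqref{eq:dil} at $u=m/y$\\
Passing to events & privacy-loss criterion (quoted) & not needed\\
Merging directions & comparison of two constants & not needed\\
\bottomrule
\end{tabular}
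\end{table}

\subsection{Privacy Level}\label{sec:sharper}

The last step of \ref{app:dp} uses $u+u^{-1}-2\le c$, where $u$ and $u^{-1}$ are at most $1+c=(1+\alpha)^2$. Since $t+t^{-1}$ increases for $t\ge1$, we in fact have $u+u^{-1}-2\le c-c/(1+c)$. With this bound the same line proves \eqref{eq:max} with $\varepsilon$ replaced by
\[
\varepsilon_*=\alpha\Bigl(1+\frac\alpha2\Bigr)\Bigl(T_\delta-\frac{m}{(1+\alpha)^2}\Bigr).
\]
For $\alpha\le1$ this is $O(\alpha\sqrt{m\lambda}+\alpha\lambda+\alpha^2m)$, whereas $\varepsilon\ge\alpha m$. For example, $m=10^4$, $\alpha=10^{-3}$ and $\delta=10^{-5}$ give $\varepsilon\approx10.7$ and $\varepsilon_*\approx0.72$.

\section{Conclusion}

Both guarantees of FedRP follow from a change of variables and one application of Jensen's inequality. The resulting privacy proof is shorter than the original, relies on less, and gives a stronger conclusion.

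The scope of the theorem is unchanged. It concerns one vector, chosen independently of $A$, and it assumes the bounds $\Delta$ and $\sigma_{\min}$. It does not cover the joint release of several clients' vectors under the same matrix, whose law also depends on their inner products. Replacing dilations by general linear maps is a natural way to approach that case.

\appendix

\section{Proof of Theorem~\ref{thm:align} (Alignment)}\label{app:align}

We begin with the lemma on which both theorems rest.

\begin{lemma}[Gaussian measure of a dilate]\label{lem:dil}
Let $S\subseteq\mathbb{R}^m$ be a Borel set with $\gamma(S)>0$, and let $y=\mathbb{E}\bigl[\norm{G}^2\mid G\in S\bigr]\in(0,\infty)$ be its mean squared radius. For every $u>0$,
\begin{equation}\label{eq:dil}
2\ln\frac{\gamma(S)}{\gamma(\sqrt u\,S)}\le(u-1)y-m\ln u .
\end{equation}
In particular,
\begin{equation}\label{eq:rad}
(y-m)^2\le4\max\{m,y\}\,\ln\frac1{\gamma(S)} .
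\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dil}]
The substitution $\x\mapsto\sqrt u\,\x$ and Jensen's inequality give
\[
\gamma(\sqrt u\,S)
=u^{m/2}\int_S e^{-(u-1)\norm{\x}^2/2}\,d\gamma(\x)
\ge u^{m/2}\,\gamma(S)\,e^{-(u-1)y/2},
\]
which is \eqref{eq:dil}. Taking $u=m/y$ and using $\gamma(\sqrt u\,S)\le1$, we get
\[
2\ln\frac1{\gamma(S)}
\ge y-m-m\ln\frac ym
=\int_m^y\frac{t-m}{t}\,dt
\ge\frac{(y-m)^2}{2\max\{m,y\}},
\]
because $t\le\max\{m,y\}$ between the two endpoints.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
The ball $S=\{\x:\norm{\x}^2<(1-\eta)m\}$ has $y\le(1-\eta)m$, so \eqref{eq:rad} gives $\gamma(S)\le e^{-m\eta^2/4}$. By \eqref{eq:law}, the inequality
\[
\norm{A(\w_i-\w_j)}^2\ge(1-\eta)\norm{\w_i-\w_j}^2
\]
fails with probability at most $\gamma(S)$. Whenever it holds, so does the claimed implication.
\end{proof}

\section{Proof of Theorem~\ref{thm:dp} (Privacy)}\label{app:dp}

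\begin{proof}
Fix an ordered pair $\w,\w'$ trained on neighbors and a Borel set $O$. Put $u=\norm{\w}^2/\norm{\w'}^2$ and $S=(\sqrt m/\norm{\w})\,O$. By \eqref{eq:law},
\[
\Pr[A\w\in O]=\gamma(S),\qquad \Pr[A\w'\in O]=\gamma(\sqrt u\,S).
\]
Let $c=\alpha(2+\alpha)$. By the triangle inequality, each of the two norms is at most $1+\alpha$ times the other, so $u,u^{-1}\le1+c$. Hence $|u-1|\le c$. Also $u+u^{-1}-2\le c$, since one of $u,u^{-1}$ is at most $1$.

To prove \eqref{eq:max} we may assume $\gamma(S)>\delta$. Let $y$ be the mean squared radius of $S$ and $d=|y-m|$. Then \eqref{eq:rad} gives $d^2\le4\lambda(m+d)$, that is, $(d-2\lambda)^2\le4\lambda(m+\lambda)$. Therefore $m+d\le T_\delta$. Now \eqref{eq:dil} and $-\ln u\le u^{-1}-1$ yield
\[
2\ln\frac{\gamma(S)}{\gamma(\sqrt u\,S)}
\le(u-1)(y-m)+m\,(u+u^{-1}-2)
\le c\,(d+m)\le c\,T_\delta=2\varepsilon .
\]
This proves \eqref{eq:max}, and with it the theorem.
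\end{proof}

\end{document}
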